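# Acyclicity Identifies Gaussian Factor Graphs from Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor DAGs (f-DAGs) describe a large causal system by routing all effects through a few latent factors. Their identifiability theory assumes a faithful causal DAG on the observed nodes, together with anchor nodes for each factor. When the factors are random, however, each one confounds its own children, and that theory no longer applies. We ask what a linear Gaussian f-DAG with random factors reveals through its covariance when acyclicity is the only constraint on competing graphs. Often it reveals everything. A fully connected f-DAG with $m$ factors can be recovered, including every direction and weight, from $2m+2$ observed variables, and from no fewer. For an arbitrary f-DAG with enough known childless nodes and a rank-$m$ effect matrix, the causal effects are generically identifiable exactly when every $k$ factors have at least $k+1$ parents. For random f-DAGs with edge probability $p$, identifiability has a sharp threshold at $m^2/p$ nodes. Shift interventions with unknown targets do not move this threshold, and above it their targets are identified too.

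**Keywords:** causal discovery, identifiability, latent variables, factor graphs

## 1 Introduction

Genes often act through shared pathways that are not measured. An f-DAG models this with a bipartite acyclic graph on $n$ observed nodes and $m$ latent factors [1]. Gu et al. [2] generate f-DAGs by ordering the factors and inserting each node into one of the $m+1$ slots around them. Their likelihood treats the factors as random variables and integrates them out.

Their identifiability theorems, however, concern the half-square graph, which joins two nodes when a factor lies between them. That graph is assumed to be a causal DAG for the data. Random factors break this assumption, because two children of a factor share its noise. Moreover, their recovery of the factors requires *anchors*: each factor needs a parent with no other child and a child with no other parent.

We therefore ask: **how many nodes must each slot contain for the integrated likelihood to determine the f-DAG?** We answer this for linear Gaussian mechanisms. This setting looks unpromising, since Gaussian DAGs are usually identified only up to Markov equivalence, and Gaussian factors only up to rotation. Yet the slot structure can remove both ambiguities.

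**Contributions.** (1) We classify the identifiable fully connected f-DAGs, apart from one boundary size of the last slot, and show that $2m+2$ nodes is the exact minimum. (2) We give a necessary and sufficient condition for arbitrary graphs with enough childless nodes. (3) We locate the identifiability threshold of a uniform version of the sampler in [2]. (4) We extend that threshold to interventions with unknown targets. Competing models may be dense, unfaithful or non-generic throughout.

**Table 1.** Summary of existing guarantees and ours.

| Work | Hidden confounding | Graph unknown | Main extra assumption | What is recovered |
|---|---|---|---|---|
| [2] | ✗ | ✓ | faithfulness, anchors | equivalence class |
| [3] | ✗ | ✓ | faithfulness, anchors | f-DAG |
| [4, 5] | ✓ | ✓ | rank faithfulness, pure children | equivalence class, then weights |
| [6, 7] | ✓ | ✗ | trek conditions | effects |
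| [8] | ✓ | ✓ | sparsest fit | algebraic equivalence class |
| This paper | ✓ | ✓ | enough parents and children | f-DAG and weights |

**Related Work.** The closest result on f-DAGs is by Saulus et al. [3]. They identify deterministic factors from anchors and two parents per factor, assuming causal sufficiency and faithfulness. Their mechanisms, like those of [2], may be nonlinear.

For linear models with latent variables, Dong et al. [4, 5] learn structure and weights from pure children, and describe the orthogonal indeterminacy that appears below. Barber et al. [6] and Sturma and Drton [7] certify effects when the graph is given. Asiaee et al. [8] identify the algebraic equivalence class of the sparsest fit. Dai et al. [9] characterize equivalence under non-Gaussian noise. Our case $m=1$ is a version of the classical MIMIC model [10].

Several of our tools are borrowed. The comparison of model dimensions in Appendix C is also used in [8] and in work cited there. The cut bound is an instance of trek separation [11]. Appendix D begins with the argument of Anderson and Rubin [12], and then uses known noise variances to find sources, in the spirit of [13].

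## 2 Methods

### 2.1 Definitions

A *model* with $m\ge1$ factors is a triple $\theta=(U,V,\Delta)$, with $U\in\mathbb R^{m\times n}$, $V\in\mathbb R^{n\times m}$ and $\Delta$ positive diagonal. It generates

$$Z=UX+\eta,\qquad X=VZ+\varepsilon,\tag{1}$$

where $\eta\sim N(0,I_m)$ and $\varepsilon\sim N(0,\Delta)$ are independent. Its graph has an edge $i\to f$ when $U_{fi}\ne0$ and an edge $f\to i$ when $V_{if}\neq0$. This graph must be acyclic. Only $X$ is observed.

Let $u_i\in\mathbb R^m$ be column $i$ of $U$, and let $v_i\in\mathbb R^m$ be row $i$ of $V$. For a set $A$ of nodes, $U_A$ and $V_A$ denote the corresponding columns and rows. The *effect matrix* is $B=VU$, and

$$\Sigma(\theta)=\operatorname{Var}X=(I-B)^{-1}(\Delta+VV^\top)(I-B)^{-\top}.$$

**Definition 1 (Layout).** A *layout* numbers the factors and gives each node a *slot* $Y_i\in\{0,\dots,m\}$. It permits $f\to i$ when $f\le Y_i$, and $i\to f$ when $f>Y_i$. Slot $k$ contains $n_k$ nodes. The *complete f-DAG* of the layout has all $nm$ permitted edges.

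Every f-DAG has a layout. Thus the complete f-DAGs are the maximal models in the search space of [2].

**Definition 2 (Identifiability).** A *rival* of $\theta$ is any model with $m$ factors and the same $\Sigma$. We call $\theta$ *effect-identifiable* if every rival equals $(QU,VQ^\top,\Delta)$ for an orthogonal $Q$. We call it *identifiable* if $Q$ can always be taken to be a signed permutation.

Effect-identifiability determines $B$, $\Delta$ and $VV^\top$, and hence the outcome of every hard intervention on nodes. Identifiability also determines the factors and the graph. Rivals may have isolated factors, so models with fewer factors are included.

A property holds *generically* for a graph if it fails only on a null set of its weights and variances. Genericity is imposed on the true model alone.

### 2.2 Two Obstructions

Call an f-DAG a *chain* if its factors can be numbered so that, for each $f<m$, some node $i$ satisfies $f\to i\to f+1$.

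**Proposition 3 (Rotations).** *(a) For generic $\theta$ on a chain, $(QU,VQ^\top,\Delta)$ with $Q$ orthogonal is acyclic only if $Q$ is a signed permutation. (b) If the graph of $\theta$ is not a chain and has no isolated factor, then $\theta$ is not identifiable.*

The second obstruction lets the last factor exchange causation for confounding.

**Proposition 4 (The last factor needs $m$ children).** *Let $L$ be the set of children of a factor that has no factor among its descendants. Suppose $\operatorname{rank}V_L<m$, as happens whenever $|L|<m$. Then $\theta$ has a continuum of rivals, all with the same column space of $V$. If $\operatorname{rank}V=m$, their effect matrices differ from $B$.*

Both propositions are proved in Appendix A.

### 2.3 Identifiability

We begin with complete f-DAGs, where sparsity offers no help.

**Theorem 5 (Complete f-DAGs).** *A complete f-DAG with $n_m\neq m$ is generically identifiable if and only if*

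$$n_0\ge2,\qquad n_1,\dots,n_{m-1}\ge1,\qquad n_m\ge m+1.$$

*Whatever the value of $n_m$, no complete f-DAG with fewer than $2m+2$ nodes is generically identifiable.*

The key idea is that any rival must have at least $m+1$ of the true childless nodes in its own last slot (Appendix C). The next theorem then takes over.

Call a set $R$ of childless nodes a *reporter set* if every nonempty set $J$ of factors has at least $|J|+1$ children in $R$. In biology, $R$ might consist of genes known not to be regulators. The parents of each reporter are unknown.

**Theorem 6 (Arbitrary f-DAGs).** *Let $D$ be an f-DAG whose factors can be matched to distinct parents. Assume one of the following:*

1. *$D$ has a reporter set $R$, and only rivals in which $R$ is childless are admitted.*
2. *$D$ has $3m+1$ childless nodes that are children of every factor, and all rivals are admitted.*

*Then $D$ is generically effect-identifiable if and only if*

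$$\text{every nonempty set }J\text{ of factors has at least }|J|+1\text{ parents.}\tag{2}$$

*If (2) holds and $D$ is a chain, then $D$ is generically identifiable.*

Intuitively, the reporters reveal the linear span of the factors, but no basis for it. We then peel off nodes from the end of the causal order. A node can be peeled exactly when $n-1$ linear equations and one quadratic equation have a common solution, and that solution gives its noise term. The proof in Appendix B is therefore also a recovery algorithm.

Finally, we draw the graph at random. Place each node in an independent uniform slot, and keep each permitted edge independently with probability $p$.

**Theorem 7 (Sharp threshold).** *Fix $\delta>0$. Let $m\to\infty$, with $p=p(m)\in(0,1]$ and $pm/\log m\to\infty$. With probability tending to one:*

1. *if $n\ge(1+\delta)m^2/p$, the graph is generically identifiable;*
2. *if $n\le(1-\delta)m^2/p$, no model with that graph is identifiable.*

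At the threshold, the last factor acquires its $m$-th child. Appendix D shows that Proposition 4 is asymptotically the only obstruction.

The extended f-DAGs of [2] add intervention nodes that point to factors. In the linear model, intervention $k$ adds an unknown vector $w_k$ to the first equation of (1).

**Corollary 8 (Unknown targets).** *If $\theta$ is identifiable and $\operatorname{rank}V=m$, then every $w_k$ is identified, up to the same signed permutation. The rivals in Proposition 4 reproduce all the interventional distributions. Hence Theorem 7 holds unchanged for any number of such interventions.*

*Proof.* Intervention $k$ preserves the covariance and moves the mean to $V(I-UV)^{-1}w_k$. This mean determines $w_k$ when $U,V$ are known and $\operatorname{rank}V=m$. Any rival with the same column space of $V$ can match it. ∎

## 3 Examples

**Few nodes.** The slot sizes $(2,1,\dots,1,m+1)$ attain the minimum in Theorem 5. Thus 22 variables generically determine ten latent factors, all 220 edge directions, and all weights up to the signs of the factors.

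**The cost of anchors.** In the random model, the expected number of anchor children of the last factor is $np(1-p)^{m-1}/(m+1)$. For fixed $p<1$, the anchor conditions of [2, 3] therefore require $n$ exponential in $m$. At $m=40$ and $p=1/2$, this expectation reaches one near $n=4.5\times10^{13}$, whereas $m^2/p=3200$.

**The boundary.** Both outcomes occur when $n_m=m$. The sizes $(2,1,\dots,1,m)$ fail by Theorem 5. If $m\ge3$ and all other slots have at least $\max(m,6)$ nodes, the complete f-DAG is generically identifiable by Lemma 13 and Proposition 3.

## 4 Conclusion

Acyclicity can identify a Gaussian f-DAG without anchors, sparsity or interventions. Several limitations remain. The results are for linear mechanisms and population covariances, and rivals have at most the true number of factors. We have not classified all complete f-DAGs with $n_m=m$. Finally, Theorem 7 concerns the likelihood alone, and a sparsity prior might select the true graph below the threshold.

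## Appendix A. Proofs of the Obstructions

We repeatedly use two standard facts. A nonzero polynomial vanishes only on a null set. The generic rank of a matrix with a prescribed zero pattern is the size of its largest matching.

**Proof of Proposition 3.** (a) The matrix $UV$ is strictly lower triangular, and its subdiagonal entries are generically nonzero. The kernels of its powers therefore form the coordinate flag. After the rival's factors are renumbered, $Q(UV)Q^\top$ is also strictly lower triangular. It has the same nilpotency index $m$, so the kernels of its powers form the same flag. Hence $Q$ is triangular and orthogonal, which makes it diagonal.

(b) Take a layout and an $f<m$ with no path $f\to i\to f+1$. Move the nodes of slot $f$ that are not children of $f$ to slot $f-1$. Move the others to slot $f+1$. Slot $f$ is now empty, so every rotation of factors $f$ and $f+1$ respects the layout. This gives infinitely many rivals, arbitrarily close to $\theta$. ∎

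**Lemma 9.** *Suppose the nodes are ordered so that $v_j\cdot u_k=0$ whenever $j\le k$. Then $(QU,VQ^\top)$ is acyclic for some orthogonal $Q$.*

*Proof.* Put $F_k=\operatorname{span}(v_1,\dots,v_k)$, so that $u_k\perp F_k$. Choose an orthonormal basis adapted to these nested spaces. In this basis, $Y_k=\dim F_k$ is a layout. ∎

Given a layout, let $L$ be its last slot and $A$ the remaining nodes. Let $Z_<$ be the first $m-1$ factors, and write $V_L=[V^<,\,b]$.

**Lemma 10 (The last factor is free).** *Let $(X_A,Z_<,\tilde Z)$ be a nondegenerate centered Gaussian vector independent of $\varepsilon_L$. Then $X_A$ and $V^<Z_<+b\tilde Z+\varepsilon_L$ are generated by a model with the same layout.*

*Proof.* By regression, $\tilde Z=w\cdot X_A+c\cdot Z_<+s\tilde\eta$, with $s>0$ and $\tilde\eta$ independent standard noise. Use $w\cdot X_A/s+\tilde\eta$ as the last factor, and $[V^<+bc^\top,\,sb]$ as the weights into $L$. ∎

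**Proof of Proposition 4.** Choose a layout in which the given factor is last and slot $m$ equals $L$. If $L=\emptyset$, the last row of $U$ can be changed freely. Otherwise $b\ne0$, so there are $y\neq0$ and $\alpha$ with $V^<y=\alpha b$.

Write $Z_<=WX_A+\xi$, with $\xi$ independent of $X_A$, and let $P=\operatorname{Var}\xi$. Apply Lemma 10 to

$$\tilde Z=Z_m+t\,y^\top P^{-1}\xi+(s-1)\eta_m .$$

The regression of $X_L$ on $X_A$ is unchanged. The residual covariance changes by

$$(2t\alpha+t^2y^\top P^{-1}y+s^2-1)\,bb^\top .$$

For each small $t$, some $s$ near one makes this zero. The resulting rivals have $c=tP^{-1}y$ in Lemma 10. They are distinct, keep the layout and the column space of $V$, and tend to $\theta$ as $t\to0$.

For the last claim, restrict $V_A$ and $U_A$ to the first $m-1$ factors. The joint density of $(X_A,Z_<)$ gives

$$P^{-1}=I+V_A^\top\Delta_A^{-1}V_A,\qquad P^{-1}W=V_A^\top\Delta_A^{-1}+U_A .$$

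So the block $B_{LA}$ changes by

$$t\,b\,y^\top P^{-1}(U_A-W)=-t\,b\,(V_Ay)^\top\Delta_A^{-1}(I-B_{AA}).$$

For $t\ne0$ this vanishes only if $V_Ay=0$. In that case $(y,-\alpha)$ lies in the kernel of $V$. ∎

## Appendix B. Identifiability of Arbitrary f-DAGs

We use covariance as an inner product, and let $\mathcal Z$ be the linear span of $Z_1,\dots,Z_m$. By Hall's theorem, (2) says that the factors can be matched to distinct parents while avoiding any one prescribed node.

### B.1 A Peeling Test

For a set $K$ of nodes and a node $i\notin K$, consider the following equations in $z\in\mathcal Z$:

$$X_i-z\perp X_j\quad(j\notin K\cup\{i\}),\qquad X_i-z\perp\varepsilon_j\quad(j\in K),\tag{3}$$

$$X_i-z\perp z.\tag{4}$$

**Lemma 11.** *Assume (2). Generically, for every $K$ and $i\notin K$:*

1. *system (3) has at most one solution;*
2. *if $i\to f\to j$ for some factor $f$ and node $j\notin K$, then (3) and (4) have no common solution.*

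*Proof.* Put $z=r\cdot Z$. Then (3) reads $Gr=\gamma$ and (4) reads $\phi(r)=0$, with coefficients polynomial in $\theta$. Let $\mu$ match the factors to distinct parents other than $i$. Set $\Delta=I$, give the matching edges weight one, and give all other edges weight zero. At this point $G$ has rank $m$, which proves part 1.

For part 2, let $\hat r=(G^\top G)^{-1}G^\top\gamma$. It suffices to show that the rational function $\|G\hat r-\gamma\|^2+\phi(\hat r)^2$ is not identically zero. So we need one point where $G$ has rank $m$ and no common solution exists.

Start from the point above, and also give $i\to f$ and $f\to j$ weight one. Acyclicity implies $\mu(f)\neq j$. Now $X_k=\varepsilon_k$ for $k\ne j$, and

$$Z_f=\varepsilon_{\mu(f)}+\varepsilon_i+\eta_f,\qquad X_j=\varepsilon_j+Z_f .$$

Thus (3) says that $z\perp\varepsilon_k$ for all $k\neq i,j$, and that $\operatorname{Cov}(z,X_j)=1$.

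**Case I: $j$ is unmatched.** The first conditions force $z=0$, which violates the last one.

**Case II: $j=\mu(h)$.** Here $Z_h=\varepsilon_j+Z_f+\eta_h$. The first conditions force $z=\lambda(Z_h-Z_f)=\lambda(\varepsilon_j+\eta_h)$. Since $\operatorname{Cov}(z,X_j)=\lambda$, we get $\lambda=1$. Then $\operatorname{Cov}(X_i-z,z)=-2$, which violates (4).

In both cases the homogeneous system has only the zero solution, so $G$ has rank $m$. There are finitely many pairs $(K,i)$, and the lemma follows. ∎

### B.2 Sufficiency in Theorem 6

Assume (2) and hypothesis 1. Let $\theta$ be generic, and let $\theta'$ be a rival in which $R$ is childless.

**Step 1: the span of the factors.** Let $N$ be the complement of $R$. Write $\mathbb E[Z\mid X_N]=WX_N$ and $P=\operatorname{Var}(Z\mid X_N)$. The matrix $W$ generically has rank $m$, because it equals $U_N$ when $V=0$. The reporter condition implies that $V_R$ has rank $m$ after any one row is deleted. Hence its column space contains no coordinate vector.

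The regression matrix of $X_R$ on $X_N$ is $V_RW=V_R'W'$, and it has rank $m$. Therefore $V'_R=V_RM^{-1}$ and $W'=MW$ for an invertible $M$. Comparing residual covariances gives

$$V_R\,(P-M^{-1}P'M^{-\top})\,V_R^\top=\Delta_R'-\Delta_R .$$

The right side is diagonal, and its columns lie in the column space of $V_R$. So it is zero, and $P'=MPM^\top$.

Thus $(X,Z')$ has the same law as $(X,MZ)$. We may realize the rival on the same probability space by setting $Z'=MZ$, $\varepsilon'=X-V'Z'$ and $\eta'=Z'-U'X$.

**Step 2: the noise terms.** Process the nodes backwards along a topological order of the rival. Let $K$ be the set already processed. We claim that $\varepsilon'_j=\varepsilon_j$ for $j\in K$, and that $K$ contains all node descendants in $D$ of its members. This is trivial when $K$ is empty.

Let $i$ be the next node. The element $z=v_i'\cdot Z'$ solves (3) and (4), since $\varepsilon_i'$ is orthogonal to the rival's earlier variables and to its other noise terms. By Lemma 11(2), every grandchild of $i$ in $D$ lies in $K$. Hence so does every node descendant of $i$. It follows that $v_i\cdot Z$ also solves (3). Lemma 11(1) gives $\varepsilon_i'=\varepsilon_i$, which completes the induction.

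**Step 3: the weights.** We now have $\varepsilon'=\varepsilon$ and $\Delta'=\Delta$. Both $\eta$ and $\eta'$ are orthonormal bases of the orthogonal complement of $\operatorname{span}(\varepsilon)$ in $\operatorname{span}(X,Z)$. So $\eta'=Q\eta$ with $Q$ orthogonal, that is,

$$MZ-U'X=QZ-QUX .$$

The coordinates of $(X,Z)$ are linearly independent, so $M=Q$ and $U'=QU$. Then $V'Z'=VZ$ gives $V'=VQ^\top$. For chains, Proposition 3(a) makes $Q$ a signed permutation.

**Hypothesis 2.** Generically, any $m$ of the given $3m+1$ nodes have independent vectors $v_i$. Split these nodes, along the rival's order, into consecutive sets $R_1,R_2,R_3$ of sizes $m,m,m+1$. Then

$$V_{R_2}\operatorname{Var}(Z)V_{R_1}^\top=\Sigma_{R_2R_1}=V'_{R_2}\operatorname{Cov}(Z',X_{R_1}).$$

The left side is invertible, so every rival factor has a child in $R_2$. All rival factors therefore precede $R_3$, and $R_3$ is childless in the rival. Apply Steps 1–3 with $R=R_3$, for which there are finitely many choices. ∎

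### B.3 Necessity in Theorem 6

Suppose (2) fails for $J$. The assumed matching shows that $J$ has exactly $|J|$ parents, and the corresponding square block of $U$ is generically invertible. Order the nodes and factors topologically, and let $i$ be the first parent of $J$.

There is a unit vector $q$, supported on $J$, such that $a=q\cdot u_i\neq0$ and $q\cdot u_k=0$ for $k\ne i$. All factors of $J$ follow $i$, so $q\cdot v_j=0$ for $j\le i$. Put

$$\Pi=I-qq^\top,\qquad \zeta=q\cdot\eta+a\varepsilon_i=(q-av_i)\cdot Z,\qquad s^2=1+a^2\Delta_i .$$

Define

$$Z'=\Pi Z+q\zeta/s,\qquad \eta'=\Pi\eta+q\zeta/s,\qquad\varepsilon_i'=\varepsilon_i-a\Delta_i\zeta/s^2,$$

and keep the other $\varepsilon_j$. These noise terms are independent, with $\operatorname{Var}\eta'=I$ and $\Delta_i'=\Delta_i/s^2\neq\Delta_i$. Equations (1) hold with $u_k'=\Pi u_k$ and

$$v_i'=v_i+(a\Delta_i/s)\,q,\qquad v_j'=\Pi v_j+(v_j\cdot q)(sq+av_i)\quad(j\ne i).$$

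For all $j$ and $k$, this gives

$$v_j'\cdot u_k'=v_j\cdot\Pi u_k+a(v_j\cdot q)(v_i\cdot u_k).$$

Suppose $j\le k$. If $j\le i$, the expression vanishes because $v_j\perp q$ and $v_j\cdot u_k=0$. If $j>i$, it vanishes because $\Pi u_k=u_k$ and $v_j\cdot u_k=v_i\cdot u_k=0$.

By Lemma 9, a rotation turns these parameters into an acyclic rival. Childless nodes remain childless, and $\Delta'\neq\Delta$. ∎

## Appendix C. Identifiability of Complete f-DAGs

Let $\mathcal X_Y$ be the Zariski closure of the covariance matrices with layout $Y$. It is the closure of a polynomial image, so it is irreducible. Its dimension is the generic rank of the Jacobian, which is at most $n(m+1)$. By the constant rank theorem, equality holds exactly when generic parameters have no arbitrarily close rivals in the same layout.

### C.1 Necessity

An empty slot $k$ with $0<k<m$ gives arbitrarily close rivals in the same layout, by the proof of Proposition 3(b). So does $n_m<m$, by the proof of Proposition 4.

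Suppose neither occurs, but $n_0\le1$. If $n_0=1$, let $i$ be the node in slot 0. If $n_0=0$, let $i$ be any node in slot 1. In both cases, $X_i$ and $Z_1$ are adjacent and have no parents outside this pair. Factor their joint law in the opposite order and rescale $Z_1$. This gives a rival with a different $\Delta_i$.

Generic identifiability therefore requires $n\ge2+(m-1)+m=2m+1$. At equality there are $n(m+1)=n(n+1)/2$ parameters. But the two nodes of slot 0 have zero covariance, so $\dim\mathcal X_Y<n(m+1)$. Hence $n\ge2m+2$.

### C.2 Low-Rank Cuts

The *range* of a set of nodes is the smallest interval of slots containing it.

**Lemma 12.** *Let a layout have $n_0,n_m\ge2$ and no empty slot. Partition the nodes into $A$ and $C$, each of size at least $m+1$. If $\operatorname{rank}\Sigma_{AC}\le m$ for all parameters with this layout, then the ranges of $A$ and $C$ share at most one slot.*

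*Proof.* Set $\Delta=I$ and replace $V$ by $tV$. Then

$$\Sigma_{AC}=t\,(V_AU_C+U_A^\top V_C^\top)+O(t^2),$$

so the matrix in parentheses has rank at most $m$.

This is the path matrix of a three-layer network from $A$ to $C$, with a separate weight on each edge. The middle vertex $f^+$ represents paths $a\to f\to c$, and $f^-$ represents paths $c\to f\to a$. Any $m+1$ disjoint paths would give rank $m+1$, on setting their weights to one and all others to zero. By Menger's theorem, the network has a vertex separator of size at most $m$.

Some nodes of both $A$ and $C$ lie outside the separator. Let their ranges be $I=[\alpha,\alpha']$ and $J=[\gamma,\gamma']$. Let $H$ be the smallest interval containing both, and write $\ell$ for length, with $\ell(\emptyset)=0$. The separator contains at least

$$(\gamma'-\alpha)_++(\alpha'-\gamma)_+=\ell(H)+\ell(I\cap J)$$

middle vertices. It also contains every node in the $m-\ell(H)$ slots outside $H$.

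If $H\neq[0,m]$, one of those slots has at least two nodes, and the separator is too large. So $H=[0,m]$. It follows that $\ell(I\cap J)=0$ and that the separator contains no node. Thus $I$ and $J$ are the ranges of $A$ and $C$. ∎

### C.3 Sufficiency

Let $Y$ satisfy the inequalities of Theorem 5. Let $S$ be its last slot and $N$ the remaining nodes. Its complete f-DAG is a chain. It satisfies (2), because factor $f$ has at least $f+1$ parents. Any $m+1$ nodes of $S$ form a reporter set. Theorem 6 therefore gives $\dim\mathcal X_Y=n(m+1)$.

There are finitely many layouts. Hence, for generic $\theta$, every layout $Y'$ of a rival satisfies $\mathcal X_Y\subseteq\mathcal X_{Y'}$. Dimension and irreducibility then give $\mathcal X_Y=\mathcal X_{Y'}$. Let $S'$ be the last slot of $Y'$. By Theorem 6, it suffices to prove that $|S\cap S'|\ge m+1$.

**Step 1: the shape of $Y'$.** Since $\dim\mathcal X_{Y'}=n(m+1)$, Section C.1 shows that $|S'|\ge m$ and that slots $1,\dots,m-1$ of $Y'$ are nonempty.

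In any layout, an off-diagonal entry $\Sigma_{ij}$ vanishes identically exactly when both nodes lie in slot 0. Indeed, in every other case factor 1 connects them. So $Y$ and $Y'$ have the same slot 0. This settles $m=1$. For $m\ge2$, Lemma 12 applies to $Y'$.

**Step 2: comparing cuts.** Suppose that $A$ and $C$ partition the nodes and $Y_a\le Y_c$ for all $a\in A$, $c\in C$. Then $\Sigma_{CA}=V_C\operatorname{Cov}(Z,X_A)$ has rank at most $m$ throughout $\mathcal X_Y$. If both parts have at least $m+1$ nodes, their $Y'$-ranges therefore share at most one slot. All ranges below refer to $Y'$.

Suppose first that $S\cap S'=\emptyset$. Sort the nodes by $Y$, and let $C$ be the shortest final segment that meets $S'$. It contains $S$ and exactly one node of $S'$, so its range has at least two slots. Its complement contains slot 0 and at least $m-1$ nodes of $S'$. The complement thus has range $[0,m]$ and size at least $m+1$, a contradiction.

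So $S$ meets $S'$. If $S\subseteq S'$, we are done. Otherwise the range of $S$ is $[\gamma,m]$ with $\gamma<m$. The range of $N$ starts at 0, so the cut $(N,S)$ forces it to end by $\gamma$. Hence $S'\subsetneq S$, and we are done unless $|S'|=m$.

If $|S'|=m$ and $|S|\ge m+2$, choose $y\in S'$ and take $C=S\setminus\{y\}$. Again $C$ spans at least two slots and its complement has range $[0,m]$, a contradiction. The only remaining possibility is

$$S=S'\cup\{x\},\qquad|S'|=m\ge2 .$$

**Step 3: an identity on $\mathcal X_Y$.** Fix a node $i$ in slot $m-1$ of $Y$, and put $N_0=N\setminus\{i\}$. The matrix $\Sigma_{N_0S'}=\operatorname{Cov}(X_{N_0},Z)V_{S'}^\top$ generically has rank $m$, as one sees from (2) by setting $V_N=0$. Define $\rho,a\in\mathbb R^{S'}$ by

$$\Sigma_{N_0S'}\,\rho=\Sigma_{N_0i},\qquad\Sigma_{N_0S'}\,a=\Sigma_{N_0x}.$$

Under $Y$, the solutions are $\rho=V_{S'}^{-\top}v_i$ and $a=V_{S'}^{-\top}v_x$. They are rational functions of $\Sigma$, by the least-squares formula.

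The vectors $v_i$ and $v_x$ are generically independent, and $V_{S'}$ is unrestricted. So at a generic point of $\mathcal X_Y$, every $a_y$ is nonzero and the ratios $\rho_y^2/a_y^2$ are distinct.

The relation $\varepsilon_i\perp v_i\cdot Z$ and the formula for $\Sigma_{S'x}$ give

$$\Sigma_{iS'}\rho=\rho^\top(\Sigma_{S'S'}-\Delta_{S'})\rho,\qquad \Sigma_{S'x}=(\Sigma_{S'S'}-\Delta_{S'})\,a .$$

Eliminating $\Delta_{S'}$ yields an identity that holds on $\mathcal X_Y$ wherever it is defined:

$$\Sigma_{iS'}\rho-\rho^\top\Sigma_{S'S'}\rho+\sum_{y\in S'}\frac{\rho_y^2}{a_y}\Big((\Sigma_{S'S'}a)_y-\Sigma_{yx}\Big)=0.\tag{5}$$

**Step 4: the identity fails on $\mathcal X_{Y'}$.** Take a generic model with layout $Y'$. Let $b$ be the last column of $V'_{S'}$; its entries are nonzero. Since $\mathcal X_{Y'}=\mathcal X_Y$, the properties in Step 3 hold for this model.

By Lemma 10, we may change $\operatorname{Cov}(Z'_m,X_x)$ by a small $t$, keeping the other covariances of $Z'_m$ with itself, $Z'_<$ and the nodes outside $S'$. This adds $tb_y$ to $\Sigma_{yx}$ for $y\in S'$ and changes nothing else in $\Sigma$. In particular, $\rho$ and $a$ are unchanged. So (5) implies

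$$\sum_{y\in S'}b_y\rho_y^2/a_y=0.\tag{6}$$

The same argument gives (6) for all nearby models with layout $Y'$.

Replacing $V'_{S'}$ by $MV'_{S'}$ sends $(b,\rho,a)$ to $(Mb,M^{-\top}\rho,M^{-\top}a)$. The vectors $\rho$ and $a$ are independent, so there is $\kappa$ with $\kappa\cdot\rho=0$ and $\kappa\cdot a=1$. For small $h\perp b$, take $M^{-1}=I+\kappa h^\top$. This fixes $b$ and $\rho$, and sends $a$ to $a+h$.

Differentiating (6) in $h$ shows that $(b_y\rho_y^2/a_y^2)_y$ is a multiple of $b$. Thus all the ratios $\rho_y^2/a_y^2$ are equal, contradicting Step 3. This proves Theorem 5. ∎

## Appendix D. Identifiability of Random f-DAGs

**Lemma 13.** *A model is effect-identifiable if it has a layout with the following properties.*

1. *After any one row of $[\Delta U^\top,\,V]$ is deleted, the remaining rows contain two disjoint invertible $2m\times2m$ blocks.*
2. *The vectors $u_i$ in slot 0 span $\mathbb R^m$.*
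3. *For each $f$, the vectors $v_i$ of the children of $f$ in slot $f$ span the first $f$ coordinates.*

*Proof.* Put $T=(I-B)^{-1}V=V(I-UV)^{-1}$ and $A=\Delta U^\top$. Then $X=\varepsilon+T(U\varepsilon+\eta)$, so

$$\Phi:=\Sigma-\Delta=\begin{bmatrix}A&T\end{bmatrix}\begin{bmatrix}0&I\\ I&I+U\Delta U^\top\end{bmatrix}\begin{bmatrix}A&T\end{bmatrix}^\top.\tag{7}$$

The middle matrix is invertible. A rival satisfies the same formula with primes.

*Noise variances.* Fix a node $i$, and let $I_1,I_2$ index the blocks given by property 1. Consider the minor with rows $I_1\cup\{i\}$ and columns $I_2\cup\{i\}$. It vanishes for both $\Sigma-\Delta$ and $\Sigma-\Delta'$. It involves only one diagonal entry, whose cofactor is $\pm\det\Phi_{I_1I_2}\neq0$. Thus $\Delta'=\Delta$.

*The column space.* For $i$ in slot 0, we have $\Delta_i=\Sigma_{ii}=\Delta_i+\operatorname{Var}(v_i'\cdot Z')$. So $v_i'=0$. Column $i$ of (7) then gives $Tu_i=T'u_i'$. Property 3 implies $\operatorname{rank}V=m$, and property 2 now shows that $V$ and $V'$ have the same column space.

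Let $\Pi$ project onto the orthogonal complement of this space. Then $\Phi\Pi=TA^\top\Pi=T'A'^\top\Pi$, and $\Pi T=\Pi T'=0$. Hence, for some $m\times m$ matrix $E$,

$$(I-B')^{-1}\Delta-(I-B)^{-1}\Delta=T'A'^\top-TA^\top=VEV^\top.\tag{8}$$

*Acyclicity.* The left side of (8) has zero diagonal, so $v_i^\top Ev_i=0$ for every node. Suppose the form $v\mapsto v^\top Ev$ vanishes on the first $f-1$ coordinates. On the first $f$ coordinates it then equals $v_f\lambda(v)$, with $\lambda$ linear. Property 3 forces $\lambda=0$. By induction, $E$ is skew-symmetric.

For distinct $i,j$ in slot $m$, entries $(i,j)$ and $(j,i)$ of $(I-B)^{-1}$ both vanish. At least one of those entries of $(I-B')^{-1}$ vanishes, because the rival is acyclic. Skew-symmetry now gives $v_i^\top Ev_j=0$. These vectors span $\mathbb R^m$, so $E=0$.

Therefore $B'=B$, and the formula for $\Sigma$ gives $V'V'^\top=VV^\top$. So $V'=VQ^\top$ with $Q$ orthogonal. Finally, $V'U'=VU$ gives $U'=QU$. ∎

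Property 1 holds generically if each factor $f$ has three parents in slot $f-1$ and three children in slot $f$, with all $6m$ nodes distinct. These nodes supply three disjoint matchings of the $2m$ columns, and deleting a row spoils at most one.

**Proof of Theorem 7.** The number of children of $f$ in slot $f$ has law $\operatorname{Bin}(n,p/(m+1))$. So does the number of parents of $f$ in slot $f-1$.

If $n\le(1-\delta)m^2/p$, Chernoff's bound shows that factor $m$ has fewer than $m$ children with probability tending to one. Proposition 4 proves part 2.

Now let $n\ge(1+\delta)m^2/p$. By Chernoff's bound and a union bound, all $2m$ of these counts are at least $m$ with probability $1-o(1)$. The same holds for $n_0$. Each slot serves at most two columns of $[\Delta U^\top,V]$. For $m\ge6$, we can therefore choose the $6m$ distinct nodes needed for property 1.

An $m\times m$ bipartite graph has no perfect matching only if it has an empty $k\times(m+1-k)$ block, by the Frobenius–König theorem. For edge probability $p$ and large $m$, this has probability at most

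$$\sum_{k=1}^m\binom mk\binom m{k-1}e^{-pk(m+1-k)}\le2\sum_{k\ge1}\big(m^2e^{-pm/2}\big)^k\le4m^2e^{-pm/2}.$$

For property 2, condition on the slots and apply this bound to $m$ nodes of slot 0. For property 3, condition also on the edges from $f$ to slot $f$, and choose $m$ children of $f$ there. Their edges from earlier factors remain independent. The same bound therefore controls the failure to match factors $1,\dots,f$ into them. The total failure probability is $O(m^3e^{-pm/2})=o(1)$.

Finally, for a given $f<m$, the probability that no node satisfies $f\to i\to f+1$ is at most

$$\exp\!\big(-np^2/(m+1)\big)\le e^{-pm/2}.$$

So the graph is a chain with probability $1-o(1)$. Lemma 13 and Proposition 3(a) prove part 1. ∎
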